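# A Short Proof of the Regret Bound for Online Task Offloading in Vehicular Edge Computing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang et al. gave a logarithmic regret bound, with leading factor $4\beta\ln T$, for an online algorithm that offloads vehicular tasks to a changing set of edge nodes. We give a short proof of this bound with an explicit additive remainder. We make three assumptions that their argument uses tacitly: computation costs have range at most $\sqrt\beta$, no edge node shares the task vehicle's type, and the gaps between types are positive. Examples show that none of them can simply be dropped. The proof counts the rounds whose regret reaches a given level by means of one second moment. It needs no sample-size threshold, no slack parameter and no joint confidence event.**

***Index Terms*—Regret analysis, sleeping bandits, task offloading, vehicular edge computing.**

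## I. Introduction

In vehicular edge computing (VEC), a vehicle hands its tasks to neighbors whose computing speeds are unknown and who keep entering and leaving its range. Zhang et al. [1] group these neighbors into finitely many types, and their online learning (OL) algorithm keeps one confidence index per type. Their main theorem bounds the regret over $T$ tasks by $4\beta\ln T+\mathcal O(1)$ times a sum over pairs of types, where $\beta$ scales the confidence radius.

Most proofs of such bounds follow the threshold method of Auer et al. [2]. One fixes a number of samples beyond which a wrong choice forces some confidence interval to fail, and treats the rounds before and after it separately. Kleinberg et al. [3] extended the method to changing sets of arms, using the pair counters and summation by parts that reappear in [1]. The method also underlies [4], [5] and the streamlined treatment in [6]. For the radius of the OL algorithm it gives the constant 8, not 4. Indeed, the threshold in [1, Appendix A] only brings twice the radius below $\sqrt2$ times the gap, whereas [1, Eq. (21)] needs it below the gap.

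Better constants are known when the arms are fixed. Garivier and Cappé [7] set aside the rounds in which the best arm's index is not optimistic, and count the others by sample number. They then use a threshold, a slack parameter and a further tail lemma. Ren and Zhang [8] treat Gaussian rewards with a constant exploration level. They bound the sum over sample numbers by a second moment, after conditioning on the minimum of the best arm's index, which they control by boundary-crossing estimates.

In this letter we prove the theorem of [1], with its constant 4, under the tacit assumptions (A1)–(A3) on range, types and gaps stated below. We take the splitting of rounds from [7] and the second-moment device from [8]. We apply them to a level of regret rather than to a competing arm; related counts by level appear in [9], [10]. Our contribution is this combination and what it makes unnecessary:

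- The communication costs and the identity of the best arm cancel in one line, so no joint confidence event over the competing types is needed.
- There is no threshold, slack parameter or boundary-crossing estimate. The factor $4\beta\ln T+\beta$ comes from $(b+z)^2\le 2b^2+2z^2$.

The whole proof is in Appendices A and B. Hoeffding's inequality is the only result it quotes.

## II. System Model

### A. VEC System Model

In round $t=1,\dots,T$, a task vehicle (TaV) selects an arm from $\mathcal N^t=\mathcal M^t\cup\{0\}$. Arm 0 is local execution, and $\mathcal M^t$ is the finite set of edge nodes (ENs) in range. Each arm $m$ has a known type $\tau(m)\in\{1,\dots,S\}$. As in [1], $z_{m,i}$ is the indicator of $\tau(m)=i$.

The bit cost of arm $m$ is a computation cost plus a communication cost $y_m^t$. The latter is known before the choice, and $y_0^t=0$. The former is observed after the choice and has distribution $G_{\tau(m)}$, with mean $\mu_{\tau(m)}$. Formally, the $n$th selection of type $i$ reveals $X_{i,n}$, where the variables $X_{i,n}\sim G_i$ are independent. The TaV's own computation cost is a known constant. The sets $\mathcal M^t$ and the costs $y_m^t$ may depend on the past in any way, but not on draws that have yet to be revealed.

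### B. Problem Formulation

Order the types so that $\mu_1<\dots<\mu_S$. Let $\nu_i^-$ and $\nu_i^+$ be finite deterministic lower and upper bounds on $y_m^t$ over all rounds and all arms of type $i$. For $i<j$, the gaps of [1] are

$$\Delta^+_{i,j}=\mu_j+\nu_j^+-(\mu_i+\nu_i^-),\qquad \Delta^-_{i,j}=\mu_j+\nu_j^--(\mu_i+\nu_i^+). \tag{1}$$

We set $\Delta^+_{j,j}=0$, as the summation by parts in [1, Eq. (23)] requires.

Let $\beta>0$ be the parameter of the algorithm. The following conditions are used in [1] without being listed.

- **(A1)** Each $G_i$ is supported on an interval of length at most $\sqrt\beta$. This gives the Hoeffding bound $t^{-4}$ in [1, Eq. (22)].
- **(A2)** No EN has the type of the TaV. This is why the TaV's index has no confidence term at the end of [1, Appendix A].
- **(A3)** $\Delta^-_{i,j}>0$ for all $i<j$. This makes the lower type the better choice, as is asserted just before [1, Lemma 1].

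We call the types other than $\tau(0)$ the *EN types*.

### C. The Oracle Benchmark and the Regret

Write $g_m^t=\mu_{\tau(m)}+y_m^t$ for the mean cost of arm $m$. The oracle selects an arm $m_t^*$ that minimizes $g_m^t$ over $\mathcal N^t$. The algorithm selects an arm $m_t$. Their types are $i_t=\tau(m_t^*)$ and $j_t=\tau(m_t)$. Since each computation cost is a fresh draw, the regret is

$$R(T)=\mathbb E\left[\sum_{t=1}^T r_t\right],\qquad r_t=g^t_{m_t}-g^t_{m_t^*}. \tag{2}$$

We always have $0\le r_t\le D$, where $D=\max_i(\mu_i+\nu_i^+)-\min_i(\mu_i+\nu_i^-)$.

## III. The Online Learning Algorithm

### A. Algorithm Structure

We recall [1, Algorithm 1] under (A2). At the start of a round, each EN type $i$ has been available in $K_i$ earlier rounds and selected in $L_i$ of them, so $L_i\le K_i<T$. Its observed computation costs have average $\hat\mu_i$.

If some available EN type has $L_i=0$, the round is *forced*. The algorithm takes such a type and selects an available arm of that type with the least communication cost. Otherwise it selects an available arm that minimizes the index

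$$U_m^t=\hat\mu_i-\sqrt{\frac{2\beta\ln K_i}{L_i}}+y_m^t,\qquad i=\tau(m). \tag{3}$$

For the TaV's type, $\hat\mu_i=\mu_i$, $K_i=1$ and $L_i\ge1$ throughout, so $U_0^t=g_0^t$. Ties are broken arbitrarily.

### B. Analysis of the Regret

Call round $t$ *good* if it is not forced and $U^t_{m_t^*}\le g^t_{m_t^*}$, and *bad* otherwise. For $s>0$, let $M_j(s)$ be the number of good rounds with $j_t=j$ and $r_t\ge s$.

*Lemma 1:* Assume (A1) and (A2).

(a) The expected number of bad rounds is at most $3S$.

(b) For every $s>0$, we have $M_{\tau(0)}(s)=0$, and every EN type $j$ satisfies

$$\mathbb E[M_j(s)]\le\frac{4\beta\ln T+\beta}{s^2}. \tag{4}$$

*Proof:* Given in Appendix A. ∎

Let $N_{i,j}$ be the number of rounds in which type $j$ is selected while one of the types $1,\dots,i$ is available, with $N_{0,j}=0$. This is the cumulative counter of [3], which the differences in [1, Eq. (19)] presuppose. Put

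$$H=\sum_{j=2,\ z_{0,j}=0}^{S}\ \sum_{i=1}^{j-1}\frac{\Delta^+_{i,j}-\Delta^+_{i+1,j}}{(\Delta^-_{i,j})^2}. \tag{5}$$

*Theorem 1:* Assume (A1)–(A3). For every $T\ge1$,

$$R(T)\le\mathbb E\left[\sum_{j=2}^S\sum_{i=1}^{j-1}(N_{i,j}-N_{i-1,j})\Delta^+_{i,j}\right]\le(4\beta\ln T+\beta)H+3SD. \tag{6}$$

*Proof:* Given in Appendix B. ∎

If $H>0$, the right side of (6) is $[4\beta\ln T+\mathcal O(1)]H$, with the $\mathcal O(1)$ equal to $\beta+3SD/H$. This gives both inequalities of [1, Theorem 1]. The sum $H$ is zero only if $S=1$, or if $S=2$ and the TaV has type 2. In the latter case the remainder must stay outside the product, as Example 4 shows.

Lemma 1 also gives two bounds that involve no pair counters. Neither is needed for Theorem 1.

*Corollary 1:* Under (A1) and (A2),

$$R(T)\le2\sqrt{ST(4\beta\ln T+\beta)}+3SD. \tag{7}$$

If (A3) holds as well, then

$$R(T)\le4\beta\ln T\sum_{j=2,\ z_{0,j}=0}^S\frac1{\Delta^-_{j-1,j}}+\mathcal O(1), \tag{8}$$

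where the remainder depends only on $\beta$, $S$, $D$ and the gaps.

*Proof:* Given in Appendix C. ∎

The term $i=j-1$ of (5) is already at least $1/\Delta^-_{j-1,j}$, so (8) shows that the other terms are not needed to bound the regret. That term remains at least $1/\Delta^-_{j-1,j}$ if $\Delta^+_{j,j}$ is instead computed from (1) as $\nu_j^+-\nu_j^-$. Hence the final regret bound of [1] holds under that reading too.

## IV. Examples

The examples below explain the assumptions and the form of the remainder. In each, $\beta=1$ and $S=2$, the TaV has type 2, and one EN of type 1 is always available.

*Example 1 (without (A1)):* The EN has computation cost 1 or 7 with equal probability and communication cost 1. The TaV has cost 6. Let $T\ge2$ and $n=\lceil(\ln T)/2\rceil$. With probability $2^{-n}$, the first $n$ draws equal 7. On this event, once $L_1=n$, the EN's index is $8-\sqrt{2\ln K_1/n}>6$, and the EN is not selected again. Thus $R(T)\ge2^{-n}(T-n)=\Omega(\sqrt T)$.

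*Example 2 (without (A2)):* The EN has computation cost 1 and the TaV has cost 3. A second EN, of type 2, is always available, and both ENs have communication cost 1. The algorithm of [1] now increases $K_2$ in every round. If type 2 were selected only finitely often, its index would tend to $-\infty$ while that of type 1 tended to 2, which is impossible. Thus $R(T)\to\infty$, although $H=0$.

*Example 3 (without (A3)):* The EN has computation cost 1 and communication cost $1+t^{-1/2}$. The TaV has cost 2. For $t\ge3$, the EN's radius is at least $\sqrt{2\ln(t-1)/(t-1)}>t^{-1/2}$. So the EN is selected and $r_t=t^{-1/2}$, which gives $R(T)=\Omega(\sqrt T)$.

*Example 4 (the remainder):* The EN has computation cost 1 or 2 with equal probability and communication cost 1. The TaV has cost $11/4$. Here (A1)–(A3) hold and $H=0$. If the first draw is 2, the TaV is wrongly selected in round 2, so $R(2)>0$. In particular, the claim of [1, Lemma 1] that $\mathbb E[N_{i,j}]=0$ for the TaV's type must be weakened to $\mathcal O(1)$.

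## V. Conclusion

Under (A1)–(A3), the regret bound of [1] follows from two counts: a convergent series for the bad rounds and a second moment for the good ones. The same counts reduce the double sum in the bound to a single sum, and give sublinear regret without (A3).

## Appendix A
## Proof of Lemma 1

Let $Z_{i,n}=\sqrt n\,\big(\mu_i-\frac1n\sum_{l=1}^nX_{i,l}\big)$. Hoeffding's inequality [11], for independent variables in an interval of length at most $\sqrt\beta$, states that for either sign

$$\Pr(\pm Z_{i,n}\ge z)\le e^{-2z^2/\beta},\qquad z\ge0. \tag{9}$$

(a) At most $S$ rounds are forced. In any other bad round, the oracle's type $i$ is an EN type, because $U_0^t=g_0^t$. By (3), we then have $-Z_{i,n}>\sqrt{2\beta\ln k}$, where $k=K_i$ and $1\le n=L_i\le k$. For a fixed triple $(i,k,n)$, this inequality has probability at most $k^{-4}$ by (9). No triple serves two rounds, since type $i$ is available and so $K_i$ increases. The expected number of bad rounds is therefore at most

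$$S+S\sum_{k\ge1}k\cdot k^{-4}\le3S.$$

(b) In a good round, $U^t_{m_t}\le U^t_{m_t^*}\le g^t_{m_t^*}$, and hence $r_t\le g^t_{m_t}-U^t_{m_t}$. If $m_t=0$, this difference is zero. If $m_t$ has EN type $j$, the communication cost cancels in it, which leaves

$$r_t\le\frac{b+Z_{j,n}}{\sqrt n},\qquad n=L_j,\quad b=\sqrt{2\beta\ln T}. \tag{10}$$

No $n$ serves two such rounds, since type $j$ is selected and so $L_j$ increases.

Let $Z\ge0$ be a random variable whose tail equals the right side of (9). Then $Z^2$ is exponential with mean $\beta/2$, and $\Pr(Z_{j,n}\ge z)\le\Pr(Z\ge z)$ for every real $z$. Using (10) and $\sum_{n\ge1}\Pr(Y\ge n)\le\mathbb E[Y]$ for $Y\ge0$, we get

$$\begin{aligned}
\mathbb E[M_j(s)]&\le\sum_{n\ge1}\Pr\big(b+Z_{j,n}\ge s\sqrt n\big)\le\sum_{n\ge1}\Pr\left(\frac{(b+Z)^2}{s^2}\ge n\right)\\
&\le\frac{\mathbb E[(b+Z)^2]}{s^2}\le\frac{2b^2+2\mathbb E[Z^2]}{s^2}=\frac{4\beta\ln T+\beta}{s^2}.
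\end{aligned} \tag{11}$$

∎

## Appendix B
## Proof of Theorem 1

The mean costs of type $i$ lie in $[\mu_i+\nu_i^-,\mu_i+\nu_i^+]$. By (A3), these intervals are disjoint and increase with $i$. So $i_t$ is the lowest available type, and both $\Delta^+_{i,j}$ and $\Delta^-_{i,j}$ decrease in $i$.

If $j_t=i_t$, then $r_t=0$, because the algorithm always takes the least communication cost within the type it selects. Otherwise $\Delta^-_{i_t,j_t}\le r_t\le\Delta^+_{i_t,j_t}$. The difference $N_{i,j}-N_{i-1,j}$ counts the rounds with $(i_t,j_t)=(i,j)$, so the double sum in (6) equals $\sum_t\Delta^+_{i_t,j_t}$. This proves the first inequality.

By Lemma 1(a), the bad rounds contribute at most $3SD$ to the expectation of this sum. A good round with $j_t=j$ contributes

$$\Delta^+_{i_t,j}=\sum_{i=i_t}^{j-1}\big(\Delta^+_{i,j}-\Delta^+_{i+1,j}\big)\le\sum_{i=1}^{j-1}\big(\Delta^+_{i,j}-\Delta^+_{i+1,j}\big)\mathbf 1\{r_t\ge\Delta^-_{i,j}\},$$

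since $r_t\ge\Delta^-_{i_t,j}\ge\Delta^-_{i,j}$ for $i_t\le i<j$. Summing over these rounds turns each indicator into $M_j(\Delta^-_{i,j})$. By Lemma 1(b), the good rounds of all types together contribute at most $(4\beta\ln T+\beta)H$ in expectation. ∎

## Appendix C
## Proof of Corollary 1

The total regret of the good rounds with $j_t=j$ is $\int_0^DM_j(s)\,ds$. By Lemma 1,

$$R(T)\le3SD+\sum_{j\ne\tau(0)}\int_0^D\mathbb E[M_j(s)]\,ds. \tag{12}$$

Put $A=\mathbb E[(b+Z)^2]$. By (11), $\mathbb E[M_j(s)]\le A/s^2$ and $A\le4\beta\ln T+\beta$. Since also $\sum_jM_j(s)\le T$, the sum in (12) is at most $\int_0^\infty\min\{T,SA/s^2\}\,ds=2\sqrt{STA}$. This proves (7).

Now assume (A3), and let $T\ge2$. As shown in Appendix B, selecting type 1 incurs no regret, and selecting type $j\ge2$ incurs either none or at least $\delta=\Delta^-_{j-1,j}$. So $M_j(s)=M_j(\delta)$ for $0<s\le\delta$, and the $j$th integral in (12) is at most $A(2/\delta-1/D)$. As $A=2\beta\ln T+\mathcal O(\sqrt{\ln T})$, this bound equals

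$$\frac{4\beta\ln T}{\delta}-\frac{2\beta\ln T}{D}+\mathcal O\big(\sqrt{\ln T}\big)\le\frac{4\beta\ln T}{\delta}+\mathcal O(1).$$

Summing over $j$ proves (8). ∎
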